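# Sublinear Quantum Neural Networks: The Upload Complexity of Sobolev Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum neural networks (QNNs) are hoped to outperform classical networks on smooth functions of many variables. For Sobolev classes, the evidence so far compares upper bounds and leaves out the cost of readout. In this paper we prove an unconditional advantage in access to the input, and we determine its size. At every fixed nontrivial $L_2$ accuracy $\epsilon$, classical models must read $\Omega(d)$ of the $d$ coordinates to approximate the unit ball of the periodic space $H^s$. We construct a QNN that approximates any function in this ball with $O(d^{r/(r+1)})$ multiplexed data uploads, readout included, where $r=\Theta_s(\epsilon^{-2/s})$ is an explicit integer. Outside a discrete set of accuracies, we prove that no quantum model can improve on this by more than a polylogarithmic factor. The underlying result concerns quantum query complexity: evaluating degree-$k$ polynomials, or polynomial threshold functions, on uniformly random inputs takes $\widetilde\Theta(d^{r/(r+1)})$ queries, with $r=\lceil k/2\rceil$.

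## 1 Introduction

Approximation theory for QNNs began with universality and has since moved to cost. The question behind it is whether a quantum model can approximate a standard function class more cheaply than every classical model.

Tang, Zhang and Sun (2026) pose this question in a particular regime. The target lies in the Sobolev unit ball, the $L_2$ error $\epsilon$ is fixed, and the dimension $d$ grows. Their model, SAQNN, applies data rotations under the control of an index register in superposition. It has size polynomial in $d$, which they compare with an exponential upper bound for ReLU networks.

Two issues remain. First, ReLU networks of polynomial size also exist in this regime (Section 3.3). Second, the output of SAQNN is an amplitude multiplied by a rescale coefficient $a$, the $\ell_1$ norm of the retained Fourier coefficients. For degree-$k$ targets, $a$ can have order $d^{k/2}$, and amplitude estimation then runs the circuit that many times. For $k>2$ this is more expensive than reading the whole input.

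We therefore count all accesses to the input that are needed to produce one prediction. Is there an advantage in this count for the entire Sobolev ball, and how large is it? This paper answers both questions.

### 1.1 Related research

**Classical models.** Kühn, Mayer and Ullrich (2016) determined the approximation numbers of periodic Sobolev spaces in high dimension. Rates for ReLU networks were obtained by Yarotsky (2017) and Siegel (2023), among others. These results count terms or parameters.

**Quantum models.** Data re-uploading (Pérez-Salinas et al., 2020) produces Fourier series (Schuld et al., 2021), and Yu et al. (2024) gave constructive multivariate error bounds. The multiplexed upload that we use appears in Pérez-Salinas et al. (2025). Liu and Pira (2026) study how many such uploads are needed and prove lower bounds of order $\log(1/\epsilon)$. Jing et al. (2026) obtain optimal query counts for multivariate signal processing when each variable is queried separately. None of these bounds is sublinear in $d$ for a Sobolev ball.

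**Query algorithms.** Square-root speedups for means and majorities are well understood (Nayak and Wu, 1999; Brassard et al., 2002; Ambainis and de Wolf, 2001). Arunachalam et al. (2026) characterize symmetric functions under smoothed inputs. On uniform Boolean inputs, speedups are now known to be at most polynomial (Turturean, 2026; Bansal et al., 2026).

Our algorithm builds on three earlier ideas. The first is the balance between setup and update costs in quantum walks (Ambainis, 2007), which Le Gall and Ng (2022) combined with counting. The second is mean estimation by a phase-modified Grover iterate (Kothari and O'Donnell, 2023). The third is the lifting of a polynomial to an operator on many copies (Wein et al., 2019; Hastings, 2020).

**Query lower bounds.** Exponents $k/(k+1)$ are known for $k$-sum over large alphabets (Belovs and Špalek, 2013). Those instances are unavailable here, because smoothness bounds the frequencies that matter in each coordinate. Our proof works in the Fourier basis of the input, as in Zhandry (2019) and Belovs (2026). It controls progress through a commutator, as in the adversary method (Høyer et al., 2007). The new ingredient is the operator to which this argument is applied.

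### 1.2 Our results

An *upload* is a multiplexor that accesses one coordinate of $x$, with the index of that coordinate in superposition. A *predictor* is a quantum circuit that makes uploads and outputs a real number $Y$. Its error is $\|Y-f\|_2=(\mathbb E|Y-f(x)|^2)^{1/2}$, averaged over uniform $x$ and over the measurement. Precise definitions are in Section 2.

Let $Q_s(d,\epsilon)$ be the least $T$ such that every $f$ in the Sobolev unit ball $H^s_u$ has a $T$-upload predictor with error at most $\epsilon$. Let $R_s(d,\epsilon)$ be the same quantity for randomized classical models that adaptively read $T$ coordinates. Put
$$\epsilon_k=\binom{k+s}{s}^{-1/2}.$$
For $\epsilon\ge\epsilon_1$, a constant prediction suffices.

**Theorem 1.** *Fix integers $s,r\ge1$ and an accuracy $\epsilon_{2r+1}<\epsilon<\epsilon_{2r-1}$. There are $c,C>0$ such that, for all large $d$,*
$$c\,\frac{d^{r/(r+1)}}{\log^r d}\ \le\ Q_s(d,\epsilon)\ \le\ C\,d^{r/(r+1)},\qquad\text{whereas}\qquad R_s(d,\epsilon)\ge\bigl(1-(s+1)\epsilon^2\bigr)d .$$
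*Moreover, $Q_s(d,\epsilon)\le C_s\,\epsilon^{-2/s}d^{\,1-c_s\epsilon^{2/s}}$ for all $d$ and all $0<\epsilon\le1$.*

The optimal exponent is thus a step function of the accuracy. For $s=1$ it begins as follows.

| Mean squared error $\epsilon^2$ | Quantum uploads | Classical reads |
|---|---|---|
| $(1/4,\,1/2)$ | $\widetilde\Theta(d^{1/2})$ | $\Theta(d)$ |
| $(1/6,\,1/4)$ | $\widetilde\Theta(d^{2/3})$ | $\Theta(d)$ |
| $(1/8,\,1/6)$ | $\widetilde\Theta(d^{3/4})$ | $\Theta(d)$ |

Theorem 1 follows from a result on polynomials. The polynomials are normalized only in $L_2$, with no assumption of boundedness, sparsity or symmetry.

**Theorem 2.** *Let $r\ge 1$. The following hold for real trigonometric polynomials on $[-\pi,\pi]^d$, and also for real multilinear polynomials on $\{\pm1\}^d$.*

*(a) Let $0<\delta\le1$. Every $p$ of degree at most $2r$ has a predictor with error at most $\delta\|p\|_2$ that makes at most*
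$$C\,r\,\delta^{-22/(r+1)}\,d^{r/(r+1)}$$
*uploads, where $C$ is absolute. When this number is at most $d$, phase uploads suffice.*

*(b) For all large $d$ there is a polynomial $g$ of degree $2r-1$ with $\|g\|_2=1$ such that every $T$-upload predictor satisfies*
$$|\mathbb E[Yg]|\le C_r\,\frac{(T+1)\log^r d}{d^{r/(r+1)}}\,\|Y\|_2 .$$

We also treat the setting of Tang et al., with range $[0,1]$ and their readout.

**Theorem 3.** *For each $s\ge1$ there are $c_s,C_s>0$ with the following property. Fix $0<\epsilon<c_s$, let $d$ be large, and let $\mathcal F$ consist of the functions in $H^s_u$ with values in $[0,1]$. Consider the requirement*
$$\bigl\|a\,\langle0|U(x)^\dagger OU(x)|0\rangle^{1/2}-f(x)\bigr\|_2\le\epsilon,\qquad O=|0\rangle\langle0|.\tag{1}$$

*(a) Every $f\in\mathcal F$ satisfies (1) with $a=1$ and a circuit with at most $d^{1-c_s\epsilon^{2/s}}$ phase uploads.*

*(b) For some $f\in\mathcal F$, every $T$-upload circuit satisfying (1) has $\max(a,1)\,T\ge d^{1-C_s\epsilon^{2/s}}$.*

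*(c) For some $f\in\mathcal F$, every classical model with error $\epsilon$ reads at least $c_sd$ coordinates.*

The same exponents govern classification.

**Corollary 4.** *Fix $k\ge1$ and $0<\eta\le 9^{-k}/16$, and let $r=\lceil k/2\rceil$. Every degree-$k$ polynomial threshold function on $\{\pm1\}^d$ can be computed on a uniform input, with error probability at most $\eta$, using $O(d^{r/(r+1)})$ quantum queries. Some require $\Omega(d^{r/(r+1)}/\log^rd)$ queries.*

These are results about access to the input. A multiplexor compiled from a classical list of angles takes order $d$ elementary gates, and we claim no advantage in gate count for that setting.

### 1.3 Organization

Section 2 fixes the model. Section 3 describes the network, explains why it is optimal, and compares it with classical models. Section 4 concludes. All proofs are in the appendices.

## 2 Preliminaries

All $L_p$ norms use the uniform probability measure. We write $[d]=\{1,\dots,d\}$, and $\triangle$ denotes symmetric difference.

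### 2.1 Quantum multiplexors and predictors

An **upload** is a unitary
$$\mathcal O(x)=|0\rangle\langle0|\otimes I+\sum_{j=1}^d|j\rangle\langle j|\otimes W_j(x_j),$$
where the $W_j$ are arbitrary measurable unitary-valued functions. This includes rotations of any frequency, and writing any number of digits of $x_j$ into a register.

Our construction needs only the **phase upload**
$$E(x)=\sum_{j=-d}^dz_j|j\rangle\langle j|,\qquad z_0=1,\quad z_{\pm j}=e^{\pm ix_j}.$$
This is a multiplexor-$R_z$, and relabelling $j\mapsto-j$ gives its inverse. On the cube we set $z_{\pm j}=x_j$, which is the standard quantum query.

A **$T$-upload predictor** prepares $V_T\mathcal O_T(x)\cdots V_1\mathcal O_1(x)V_0|0\rangle$ and measures an observable $\hat Y$ once, with outcome $Y$. The unitaries $V_t$ and the observable may depend on the target, but not on $x$. By deferred measurement, this covers repeated shots and classical post-processing, with $T$ the total number of uploads.

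### 2.2 Sobolev spaces

We use real periodic functions, as does the Fourier error bound applied by Tang et al. The ball $H^s_u$ is defined by
$$\|f\|_{H^s}^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_2^2=\sum_{n\in\mathbb Z^d}w(n)|\hat f(n)|^2\le1,\qquad w(n)=\sum_{|\alpha|\le s}n^{2\alpha}.$$
The degree of $e^{in\cdot x}$ is $\|n\|_1$.

**Lemma 5** (Hypercontractivity; Bonami, 1970; Weissler, 1980). *On the cube and on the torus, a polynomial $p$ of degree at most $k$ satisfies $\|p\|_4\le3^{k/2}\|p\|_2$.*

### 2.3 Monotone couplings

**Lemma 6** (Fortuin et al., 1971; Strassen, 1965). *Let $\mu$ be a positive probability distribution on the subsets of a finite set $D$, with $\log\mu$ supermodular. For each $i\in D$ there is a coupling of $F\sim\mu$ and $F^+\sim\mu(\,\cdot\mid i\in F)$ with $F\subseteq F^+$.*

## 3 Model construction and analysis

### 3.1 Structure of the network

Let $p=\sum_nc_ne^{in\cdot x}$ be real of degree at most $2r$, and put $N=2d+1$. The network has three parts.

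#### 3.1.1 State preparation

One upload prepares $|z\rangle=N^{-1/2}\sum_jz_j|j\rangle$. We prepare $M\ge r$ copies and an index register:
$$\Psi=|z\rangle^{\otimes M},\qquad u=M^{-1/2}\sum_{l=1}^M|l\rangle,\qquad\Phi=\Psi\otimes u.$$

#### 3.1.2 Spectrum observable

For a string $\mathbf a\in\{-d,\dots,d\}^r$, let $z_{\mathbf a}=\prod_lz_{a_l}$. Split each frequency into two halves by fixing strings $\mathbf a(n),\mathbf b(n)$ with $z_{\mathbf a(n)}\overline{z_{\mathbf b(n)}}=e^{in\cdot x}$. Define
$$B=N^r\sum_nc_n|\mathbf b(n)\rangle\langle\mathbf a(n)|,\qquad K=\binom Mr^{-1}\sum_{I\subseteq[M],\,|I|=r}\frac{B_I+B_I^\dagger}2,$$
where $B_I$ acts on the copies in $I$. The Hermitian operator $K$ does not depend on $x$, and $\langle\Psi|K|\Psi\rangle=p(x)$.

#### 3.1.3 Phase accumulation

For a small $\tau>0$, let $\mathcal C=(I+i\tau K)(I-i\tau K)^{-1}$. One layer of the network is $W=G\mathcal R$, where
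$$\mathcal R=\sum_{l=1}^M\bigl(2|z\rangle\langle z|_l-I\bigr)\otimes|l\rangle\langle l|,\qquad G=\mathcal C\otimes|u\rangle\langle u|-I\otimes\bigl(I-|u\rangle\langle u|\bigr).$$
A layer costs two uploads, even when controlled. We swap copy $l$ into a fixed position, undo its preparation, reflect about $|0\rangle$, redo the preparation and swap back.

The state $\Phi$ is close to an eigenvector of $W$ with eigenvalue $e^{2i\tau p(x)}$. For fixed $r$ and $\|p\|_2=1$, the fluctuations of $K$ have size $\sigma=O((d/M)^{r/2})$, and reading the phase takes $O(\sqrt M\sigma)$ layers. The total cost is of order
$$M+\sqrt M\,(d/M)^{r/2},$$
which is balanced at $M=d^{r/(r+1)}$. Appendix A gives the proof.

### 3.2 Optimality

The hard polynomial is a normalized sum over the edges of a hypergraph $\mathcal E$ whose edges have $k=2r-1$ vertices:
$$g(x)=\sqrt{2/|\mathcal E|}\sum_{e\in\mathcal E}\cos\Bigl(\sum_{j\in e}x_j\Bigr)\ \text{ on the torus},\qquad g(x)=|\mathcal E|^{-1/2}\sum_{e\in\mathcal E}\prod_{j\in e}x_j\ \text{ on the cube}.\tag{2}$$

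We write multiplication by $g$ as $A+A^\dagger$, where $A$ almost annihilates constants and almost commutes with uploads. Then $A$ almost annihilates the final state of every short circuit, and the output is nearly uncorrelated with $g$.

On the cube, an edge $e$ sends the Fourier character indexed by $S$ to the one indexed by $S\triangle e$. Choosing $A$ amounts to orienting these transitions. The next lemma gives a fractional orientation that changes little when $S$ changes by one element.

**Lemma 7** (Stable orientation). *Fix $r\ge1$. Let $k=2r-1$ and $m=\lfloor d^{r/(r+1)}\rfloor$. For large $d$ there is a $k$-uniform hypergraph $\mathcal E$ on $[d]$ with $|\mathcal E|\ge m^2/2$, in which two edges share at most one vertex, and there is a map $\omega:2^{[d]}\times\mathcal E\to[0,1]$ such that:*

1. *$\omega(S,e)+\omega(S\triangle e,e)=1$ for all $S$ and $e$.*
2. *$\sum_e\omega(\emptyset,e)\le1$.*
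3. *$\sum_e|\omega(S\triangle\{i\},e)-\omega(S,e)|\le\Lambda$ for all $i$ and all $|S|\le m/4-1$, where $1\le\Lambda=O_r(\log^rd)$.*

A natural attempt sets $\omega(S,e)=1$ when $S$ contains a majority of $e$. This satisfies the first two properties. It fails the third, because for some $S$ a single vertex casts the deciding vote on polynomially many edges.

We repair this by letting such vertices vote at random. The set of these vertices must itself depend stably on $S$, so we draw it from a ferromagnetic Gibbs distribution. Appendix C gives the construction, and Appendix B deduces Theorem 2(b).

### 3.3 Error bounds for Sobolev functions

Truncating $f\in H^s_u$ to degree $k$ causes error at most $\epsilon_{k+1}$. Conversely, the ball contains $\epsilon_kg$ for the polynomial (2). These two facts turn Theorem 2 into Theorem 1 (Appendix D).

They also show why polynomial size alone does not separate quantum from classical networks. The truncation has at most $(2d+1)^k$ terms of the form $c\cos(n\cdot x+\phi)$, with $|c|\le2$ and $|n\cdot x|\le k\pi$. Interpolating each cosine piecewise linearly gives a ReLU network with one hidden layer and $d^{O(k)}$ neurons at fixed accuracy. The separation in Theorem 1, in contrast, holds against classical models of any size.

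The multiplexor is essential. If every data gate uses a fixed coordinate, a circuit with $T$ such gates depends on at most $T$ coordinates, and the classical lower bound applies to it.

## 4 Summary

We have determined, up to logarithms, how often a QNN must access its input to approximate high-dimensional Sobolev functions. A polynomial advantage over all classical models holds at every fixed nontrivial accuracy, with the cost of readout included. The optimal exponent passes through $1/2,2/3,3/4,\dots$ as the accuracy improves.

Several points remain open. Our bounds differ by a factor $\log^rd$. At the isolated accuracies $\epsilon=\epsilon_{2r+1}$, we only place the exponent between the two neighbouring values. We have not optimized the dependence on $\delta$. Finally, the network is built from the Fourier coefficients of the target, and we have not studied how to train it.

## A Proof of Theorem 2(a)

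If the claimed bound exceeds $d$, we read every coordinate to high precision with one upload each. Otherwise we use the network of Section 3.1, with $\|p\|_2=1$. We write the proof for the torus. For the cube, replace $e^{in\cdot x}$ by the characters $\prod_{j\in S}x_j$.

Put $\kappa(x)=\|K\Psi\|$, so that $|p(x)|\le\kappa(x)$.

**Lemma 8.** *$\mathbb E\,\kappa^2\le\sigma^2:=(1+rN/M)^r$.*

*Proof.* Let $K_0$ be the average of the $B_I$. By convexity it suffices to prove the bound for $K_0$ and for $K_0^\dagger$. The two have the same form, so we treat $K_0$.

For $J\subseteq[M]$, let $Q_J$ project the copies in $J$ onto $|z\rangle^\perp$ and the other copies onto $|z\rangle$. These orthogonal projections sum to the identity, and $Q_JB_I\Psi=0$ unless $J\subseteq I$.

Suppose that $J\subseteq I$ and $|J|=t$. Contracting the copies of $B_I\Psi$ outside $J$ with $\langle z|$ gives
$$N^{t/2}\sum_nc_ne^{in\cdot x}\,z_{\mathbf b_J(n)}|\mathbf b_J(n)\rangle,$$
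where $\mathbf b_J(n)$ is the substring at the positions of $J$ within $I$. The squared norm of this vector is
$$N^t\sum_{\mathbf b}\Bigl|\sum_{n:\,\mathbf b_J(n)=\mathbf b}c_ne^{in\cdot x}\Bigr|^2,$$
which has mean $N^t$ by Parseval. Hence $\mathbb E\|Q_JB_I\Psi\|^2\le N^t$.

The fraction of sets $I$ that contain $J$ is $\binom rt/\binom Mt\le(r/M)^t$. The triangle inequality now gives
$$\mathbb E\|K_0\Psi\|^2\le\sum_{t=0}^r\binom Mt\left(\frac{\binom rt}{\binom Mt}\right)^2N^t\le\sum_{t=0}^r\binom rt\Bigl(\frac{rN}M\Bigr)^t=\sigma^2.\qquad\square$$

**Lemma 9.** *Let $L\ge1$ be an integer, let $0<\theta\le1$, and set $\tau=\theta/(2L)$. Then $\Delta(x)=\|W^L\Phi-e^{i\theta p(x)}\Phi\|$ satisfies $\mathbb E\,\Delta\le3\theta\sqrt M\sigma/L$.*

*Proof.* Fix $x$. We claim that
$$\Delta\le\sqrt M\tau\kappa\,(2+4\theta|p|).\tag{3}$$
This is trivial if $\sqrt M\tau\kappa>1$, so assume otherwise.

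The vector $w_0=\tau(K-p)\Psi$ is orthogonal to $\Psi$ and has norm at most $\tau\kappa$. Let $P_l$ project copies $1,\dots,l-1$ onto $|z\rangle$ and copy $l$ onto $|z\rangle^\perp$. The $P_l$ are mutually orthogonal and sum to $I-|\Psi\rangle\langle\Psi|$. Set
$$w=\sqrt M\sum_lP_lw_0\otimes|l\rangle,\qquad v=\Phi+iw.$$
Then $\|w\|\le\sqrt M\tau\kappa\le1$, $\mathcal Rw=-w$ and $\mathcal R\Phi=\Phi$. Also $w=w_0\otimes u+w_\perp$, where $w_\perp$ has no component along $u$.

Since $\Psi-iw_0=(I-i\tau K)\Psi+i\tau p\Psi$, we have
$$\mathcal C(\Psi-iw_0)=\Psi+iw_0+i\tau p(\Psi+\mathcal C\Psi).$$
Therefore
$$Wv=\mathcal C(\Psi-iw_0)\otimes u+iw_\perp=v+i\tau p(\Psi+\mathcal C\Psi)\otimes u.$$
Using $\|\mathcal C\Psi-\Psi\|\le2\tau\kappa$, we obtain
$$\|Wv-(1+2i\tau p)v\|=\tau|p|\,\|(\mathcal C\Psi-\Psi)\otimes u-2iw\|\le4\sqrt M\tau^2|p|\kappa.$$
We also have $|e^{2i\tau p}-1-2i\tau p|\le2\tau^2p^2$ and $\|v\|\le2$. Hence $\|Wv-e^{2i\tau p}v\|\le8\sqrt M\tau^2|p|\kappa$.

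Telescoping over $L$ steps gives $\Delta\le2\|w\|+8L\sqrt M\tau^2|p|\kappa$, which is (3). By Cauchy–Schwarz and Lemma 8, $\mathbb E\,\Delta\le6\sqrt M\tau\sigma$. $\square$

*Proof of Theorem 2(a).* Prepare $\Phi$ once, together with $q$ qubits in the state $|+\rangle$. Apply $W^L$ controlled on each of these qubits in turn, and measure each qubit in the Pauli $y$ basis. Let $Y$ be the average of the $q$ outcomes divided by $\theta$.

Let $Y'$ be the output when each controlled $W^L$ is replaced by the controlled phase $e^{i\theta p(x)}$. Given $x$, it has mean $\sin(\theta p)/\theta$ and variance at most $1/(q\theta^2)$.

The two final states are within distance $q\Delta(x)$. We can therefore couple $Y$ and $Y'$ so that they differ with probability at most $q\Delta(x)$. Both are bounded by $1/\theta$. Using $|\sin t-t|\le t^2/2$ and Lemmas 5 and 9, we get
$$\|Y-p\|_2\le\Bigl(\frac{12q\sqrt M\sigma}{\theta L}\Bigr)^{1/2}+\frac1{\theta\sqrt q}+\frac{9^r\theta}2.$$
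Each term is at most $\delta/3$ for
$$\theta=\frac{\delta}{2\cdot9^r},\qquad q=\Bigl\lceil\frac9{\theta^2\delta^2}\Bigr\rceil,\qquad L=\Bigl\lceil\frac{108q\sqrt M\sigma}{\theta\delta^2}\Bigr\rceil.$$

The number of uploads is $M+2qL$. For $M\le d$ we have $\sigma^2\le(4rd/M)^r$, so
$$2qL=O\bigl(9^{5r}\delta^{-11}\sqrt M\,(4rd/M)^{r/2}\bigr).$$
Take $M=\lceil C'r\delta^{-22/(r+1)}d^{r/(r+1)}\rceil$ with $C'$ a large absolute constant. Then $2qL\le M$, and the theorem holds with $C=4C'$. $\square$

## B Proof of Theorem 2(b)

Take $\mathcal E$ and $\omega$ from Lemma 7, and $g$ from (2). We may assume $T+k+1\le m/4$, since otherwise the claim follows from Cauchy–Schwarz.

We first work on the cube, with arbitrary real coefficients. Let $\tilde g(y)=\sum_ec_e\prod_{j\in e}y_j$ with all $|c_e|\le c_*$. We show that
$$|\mathbb E[Y\tilde g]|\le2c_*\Lambda(T+1)\|Y\|_2.\tag{4}$$

**The operator.** Let $|S\rangle$ denote the character $\prod_{j\in S}y_j$ in $L_2(\{\pm1\}^d)$, and let $X_j$ be multiplication by $y_j$. Define
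$$A|S\rangle=\sum_ec_e\,\omega(S,e)\,|S\triangle e\rangle.$$
By property 1, $A+A^\dagger$ is multiplication by $\tilde g$. By property 2, $\|A|\emptyset\rangle\|\le c_*$.

**Its commutators.** The entry of $X_jAX_j-A$ in row $S\triangle e$ and column $S$ is
$$c_e\bigl(\omega(S\triangle\{j\},e)-\omega(S,e)\bigr).$$
By property 1 this matrix is antisymmetric. Restrict it to columns with $|S|\le T$. Its nonzero rows are then indexed by sets of size at most $T+k$.

By property 3, all absolute row and column sums of the restriction are at most $c_*\Lambda$. The Schur test gives
$$\|[A,X_j]\,\Pi\|\le c_*\Lambda,$$
where $\Pi$ projects onto degree at most $T$.

**One upload.** Regard the state of the circuit after $t$ uploads as a unit vector $\psi_t\in\mathcal H\otimes L_2(\{\pm1\}^d)$, where $\mathcal H$ is the circuit's Hilbert space. An upload has the form
$$\mathcal O=\sum_j|j\rangle\langle j|\otimes\bigl(W_j^+\otimes I+W_j^-\otimes X_j\bigr),\qquad W_j^\pm=\tfrac12\bigl(W_j(1)\pm W_j(-1)\bigr),$$
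with no second term for $j=0$. Thus $\psi_t$ has degree at most $t$.

The blocks $j$ are orthogonal and $\|W_j^-\|\le1$, so $\|[A,\mathcal O]\psi_t\|\le c_*\Lambda$. The gates $V_t$ commute with $A$. Hence $\|A\psi_{t+1}\|\le\|A\psi_t\|+c_*\Lambda$, and so $\|A\psi_T\|\le c_*\Lambda(T+1)$.

**The output.** The observable $\hat Y$ also commutes with $A$. Therefore
$$\mathbb E[Y\tilde g]=\langle\psi_T|\hat Y(A+A^\dagger)|\psi_T\rangle=2\operatorname{Re}\langle\hat Y\psi_T,A\psi_T\rangle.$$
Since $\|\hat Y\psi_T\|=\|Y\|_2$, this proves (4). Taking $c_*=|\mathcal E|^{-1/2}\le2/m$ settles the cube.

**The torus.** Write $x_j=\vartheta_j+\pi(1-y_j)/2\pmod{2\pi}$, with $\vartheta$ and $y$ independent and uniform. For fixed $\vartheta$, an upload of $x$ is an upload of $y$, and $g(x)=\tilde g(y)$ with
$$c_e=\sqrt{2/|\mathcal E|}\,\cos\Bigl(\sum_{j\in e}\vartheta_j\Bigr),\qquad|c_e|\le2/m.$$
Apply (4) for each $\vartheta$ and average, using Jensen's inequality. $\square$

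## C Proof of Lemma 7

For $r=1$, let the edges be the singletons and set $\omega(S,\{j\})=\mathbf 1[j\in S]$. Then $\Lambda=1$. From now on $r\ge2$, $d$ is large, and $\ell=\ln d$.

### C.1 The hypergraph

Call an $r$-element subset of an edge a *core*. Let $\iota(F)$ be the number of cores contained in $F$. We construct $\mathcal E$ with $m^2/2\le|\mathcal E|\le m^2$, with any two edges sharing at most one vertex, and with
$$\iota(F)\le\rho|F|\quad\text{whenever }|F|\le m,\qquad\text{where }\rho=2^k\ell.\tag{5}$$

Draw $m^2$ independent uniform $k$-sets. For a fixed $F$ of size $1\le t\le m$, the expected number of them that meet $F$ in at least $r$ points is at most
$$2^km^2(t/d)^r\le2^kt\,m^{r+1}/d^r\le2^kt.$$
By the Chernoff bound, this number exceeds $\ell t$ with probability at most $(3\cdot2^k/\ell)^{\ell t}\le d^{-3t}$. A union bound over $F$ gives (5) with probability $1-o(1)$.

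The expected number of pairs sharing two or more vertices is $O(m^4/d^2)=o(m^2)$. Fix an outcome that satisfies (5) and has at most $m^2/2$ such pairs, and delete one set from each pair. Every core now lies in exactly one edge.

### C.2 The orientation

Put $\beta=2^{-k-1}$ and $\gamma=1/(9\ell)$. For $J,F\subseteq[d]$, define
$$\xi_v=\begin{cases}1&v\in F,\\ \gamma&v\in J\setminus F,\\0&\text{otherwise,}\end{cases}\qquad H(J,F)=\beta\sum_{\text{cores }R}\ \prod_{v\in R}\xi_v.$$
The function $H$ is increasing in both arguments. For $h\in[8\ell,9\ell]$, let $\nu_{J,h}$ be the distribution on sets of size at most $m/2$ given by
$$\nu_{J,h}(F)\propto\exp\bigl(H(J,F)-h|F|\bigr).$$

Given $S$ and $F$, let the vertices of an edge $e$ vote. A vertex $v\notin F$ votes $\mathbf 1[v\in S]$, and each vertex in $F$ votes by an independent fair coin. Let $\operatorname{maj}_e(S,F)$ be the probability that at least $r$ votes equal $1$.

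Let $Z$ be a uniform random subset of $[d]$, and let $h$ be uniform in $[8\ell,9\ell]$ and independent of $Z$. Define
$$\omega(S,e)=\mathbb E_{Z,h}\Bigl[\ \mathbb E_{F\sim\nu_{S\cap Z,h}}\operatorname{maj}_e(S,F)\ \Bigm|\ Z\cap e=\emptyset\Bigr].$$

When $Z\cap e=\emptyset$, the sets $S$ and $S\triangle e$ have the same intersection with $Z$. Since $k=2r-1$, we also have $\operatorname{maj}_e(S,F)+\operatorname{maj}_e(S\triangle e,F)=1$. This proves **property 1**.

### C.3 Localization

Fix $U$ with $|U|\le m/4$. Among the sets $D\supseteq U$ with $|D|\le m$, choose one that maximizes $\iota(D)-2\rho|D|$. By (5),
$$-\rho|D|\ge\iota(D)-2\rho|D|\ge-2\rho|U|.$$
Thus $|D|\le2|U|\le m/2$. By maximality, $\iota(D\cup X)-\iota(D)\le2\rho|X|$ whenever $|X|\le m/2$.

Let $J\subseteq U$ and $|F|\le m/2$, and put $X=F\setminus D$. Passing from $F\cap D$ to $F$ changes only the weights of cores that lie in $D\cup X$ and meet $X$. Hence
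$$H(J,F)-H(J,F\cap D)\le2\beta\rho|X|=\ell|X|.$$
Since $h\ge8\ell$, this gives $\nu_{J,h}(F)\le d^{-7|X|}\nu_{J,h}(F\cap D)$. Summing over $F\not\subseteq D$,
$$\nu_{J,h}(F\not\subseteq D)\le(1+d^{-7})^d-1\le2d^{-6}.\tag{6}$$
For $U=\emptyset$ we have $D=\emptyset$, so $\omega(\emptyset,e)\le2d^{-6}$. As $|\mathcal E|\le d^2$, this proves **property 2**.

For property 3 it suffices to compare $S$ with $U=S\cup\{i\}$, where $i\notin S$ and $|U|\le m/4$. Fix these sets and the corresponding $D$. For $J\subseteq U$, let $\mu_{J,h}$ be $\nu_{J,h}$ conditioned on $F\subseteq D$.

This distribution is positive on all subsets of $D$. The energy $H(J,F)$ is a multilinear polynomial in the indicators $\mathbf 1[v\in F]$ with nonnegative coefficients. Thus $\log\mu_{J,h}$ is supermodular and Lemma 6 applies. Write $\mu^+_{J,h}=\mu_{J,h}(\,\cdot\mid i\in F)$.

### C.4 Two estimates

The first estimate says that forcing one vertex into $F$ brings in few others, on average over $h$.

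**Lemma 10.** *For every $J\subseteq U$, we have $\mathbb E_h\bigl[\mathbb E_{\mu^+_{J,h}}|F|-\mathbb E_{\mu_{J,h}}|F|\bigr]\le10$.*

*Proof.* Differentiating the partition functions shows that the bracket equals $-\frac{\mathrm d}{\mathrm dh}\ln\mu_{J,h}(i\in F)$. Adding $i$ to a set multiplies its weight by at least $e^{-h}$, so $e^{-h}/2\le\mu_{J,h}(i\in F)\le1$. The integral of the bracket over $[8\ell,9\ell]$ is therefore at most $9\ell+\ln2\le10\ell$. $\square$

The second estimate says that each added vertex creates few cores. For $V\subseteq U$, let $n_V(F,X)$ count the cores that lie in $V\cup F\cup X$ and meet $X$. Put
$$\lambda=26\,\ell\,\beta^{-1}(5/\gamma)^{r-1}=O_r(\ell^r).$$
Call $F\subseteq D$ *$V$-stable* if $n_V(F,X)\le\lambda|X|$ for all $X\subseteq D\setminus F$.

Stability refers to all of $V$, although $F$ is sampled using only $V\cap Z$. The small weight $\gamma$ handles this by limiting what $F$ reveals about $Z$, as in the exponential mechanism of McSherry and Talwar (2007).

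**Lemma 11.** *Fix $h$ and $V\subseteq U$. Let $J$ be a uniform subset of $V$, and let $F\sim\mu_{J,h}$. Then $F$ is $V$-stable with probability at least $1-2d^{-3}$.*

*Proof.* Let $\mathcal Z_J=\sum_{F\subseteq D}\exp(H(J,F)-h|F|)$. We first show that $\mathcal Z_{J\cup\{v\}}\le4\mathcal Z_J$ for $v\in V\setminus J$.

Pair each set $F\not\ni v$ with $F\cup\{v\}$, and put $y=\beta\sum_{R\ni v}\prod_{v'\in R\setminus\{v\}}\xi_{v'}$. Up to a common factor, this pair contributes $1+e^{y-h}$ to $\mathcal Z_J$ and $e^{\gamma y}+e^{y-h}$ to $\mathcal Z_{J\cup\{v\}}$. Since $\gamma h\le1$,
$$e^{\gamma y}=e^{\gamma h}(e^{y-h})^\gamma\le3(1+e^{y-h}),$$
which proves the claim.

Because $H$ increases with $J$, it follows that $\mu_{J\cup\{v\},h}(F)\ge\mu_{J,h}(F)/4$ for every $F$. Conditional on $F$ and on $J\setminus\{v\}$, the vertex $v$ therefore belongs to $J$ with probability at least $1/5$. By the chain rule,
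$$\Pr[Q\subseteq J\mid F]\ge5^{-|Q|}\qquad\text{for all }Q\subseteq V.\tag{7}$$

Now fix $F$ and $X\subseteq D\setminus F$, and let $\Gamma=H(J,F\cup X)-H(J,F)$. Every core contributes nonnegatively to $\Gamma$. A core $R$ counted by $n_V(F,X)$ contributes at least $\beta(1-\gamma)\gamma^{r-1}$ whenever $R\setminus(F\cup X)\subseteq J$. The set $R\setminus(F\cup X)$ lies in $V$ and has at most $r-1$ elements. By (7),
$$\mathbb E[\Gamma\mid F]\ge\tfrac12\beta(\gamma/5)^{r-1}\,n_V(F,X).$$

Suppose that $n_V(F,X)>\lambda|X|$. Then $X\ne\emptyset$ and $\mathbb E[\Gamma\mid F]\ge13\ell|X|$. Let $P$ be the marginal law of $F$. By Jensen's inequality and $h\le9\ell$,
$$P(F\cup X)=P(F)\,e^{-h|X|}\,\mathbb E[e^\Gamma\mid F]\ge d^{4|X|}P(F).$$
Summing over the unstable sets $F$ and their witnesses $X$ gives
$$P(\text{unstable})\le\sum_{X\ne\emptyset}d^{-4|X|}\sum_{F:\,F\cap X=\emptyset}P(F\cup X)\le(1+d^{-4})^d-1\le2d^{-3}.\qquad\square$$

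### C.5 Property 3

When $i\in F$, neither the energy nor the votes depend on whether $i$ belongs to $S$. Hence
$$\mu^+_{S\cap Z,h}=\mu^+_{U\cap Z,h},\qquad\operatorname{maj}_e(S,F^+)=\operatorname{maj}_e(U,F^+)\quad\text{whenever }i\in F^+.$$
We compare both $\omega(S,e)$ and $\omega(U,e)$ with this common distribution. For $V\in\{S,U\}$ and each $Z,h$, use Lemma 6 to couple $F\sim\mu_{V\cap Z,h}$ and $F^+\sim\mu^+_{V\cap Z,h}$ with $F\subseteq F^+$.

By (6), replacing $\nu$ by $\mu$ changes each value of $\omega$ by at most $2d^{-6}$. The event $Z\cap e=\emptyset$ has probability $2^{-k}$. Therefore
$$\sum_e|\omega(U,e)-\omega(S,e)|\le1+2^k\sum_{V\in\{S,U\}}\mathbb E\sum_e\bigl|\operatorname{maj}_e(V,F)-\operatorname{maj}_e(V,F^+)\bigr|,$$
where $Z$ is now unconditioned.

Let $X=F^+\setminus F$. An edge $e$ contributes to the inner sum only if it meets $X$ and has at least $r$ vertices in $V\cup F^+$. Such an edge contains a core counted by $n_V(F,X)$, and different edges give different cores.

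The inner sum is thus at most $\lambda|X|$ when $F$ is $V$-stable, and it is always at most $d^2$. By Lemmas 10 and 11, its expectation is at most $10\lambda+1$. This proves **property 3** with $\Lambda=1+2^{k+1}(10\lambda+1)$. $\square$

## D Proof of Theorem 1

The weight $w(n)$ is the coefficient of $t^s$ in $(1-t)^{-1}\prod_j(1-n_j^2t)^{-1}$. For an integer $b\ge0$, the series $(1-bt)^{-1}$ dominates $(1-t)^{-b}$ coefficientwise, because there are at least as many words as multisets over $b$ letters. Hence
$$w(n)\ge\binom{\|n\|_2^2+s}s\ge\binom{\|n\|_1+s}s,$$
with equality when $n\in\{0,\pm1\}^d$.

**Upper bounds.** Let $p$ be the truncation of $f\in H^s_u$ to degree $2r$. Then $\|p\|_2\le1$ and $\|f-p\|_2\le\epsilon_{2r+1}$. Apply Theorem 2(a) with $\delta=\epsilon-\epsilon_{2r+1}$.

For the uniform bound, take the least $r\ge1$ with $\epsilon_{2r+1}\le\epsilon/2$, and take $\delta=\epsilon/2$. Then $r=\Theta_s(\epsilon^{-2/s})$ and $\delta^{-22/(r+1)}=O_s(1)$, which gives the claim.

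**Quantum lower bound.** Let $k=2r-1$ and $f=\epsilon_kg$, with $g$ from (2). By the equality case above, $\|f\|_{H^s}=1$. If $\|Y-f\|_2\le\epsilon$, then $\mathbb E[Yg]\ge\epsilon_k-\epsilon>0$ and $\|Y\|_2\le2$. Theorem 2(b) gives the bound.

**Classical lower bound.** Take $f=\epsilon_1\sqrt{2/d}\sum_j\cos x_j$, which lies in $H^s_u$. Condition on the model's randomness and on the values it has read. The unread coordinates remain independent and uniform, so the conditional variance of $f$ is at least $\epsilon_1^2(1-T/d)$. Thus $\epsilon^2\ge(1-T/d)/(s+1)$. $\square$

## E Proof of Theorem 3

**Lemma 12.** *Let $g$ be the torus polynomial (2) for the hypergraph of Lemma 7, with $k=1$ or $k\ge5$. Then $\mathbb E[g\sin g]\ge1/2$ and $\|\sin g\|_{H^s}\le A_sk^{s/2}$, where $A_s\ge1$ depends only on $s$.*

*Proof.* Expand $\mathbb Eg^4$ over quadruples of edges. If one edge differs from the other three, it has a vertex outside their union, and the term vanishes. The phases $\sum_{j\in e}x_j$ are pairwise independent, so the remaining terms give $\mathbb Eg^4\le3$. The first claim follows from $t\sin t\ge t^2-t^4/6$.

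For the second, consider a derivative $\partial_{j_1}\cdots\partial_{j_b}g$ with $b\ge1$. It is $\sqrt{2/|\mathcal E|}$ times a sum of signed sines or cosines, one for each edge containing $j_1,\dots,j_b$. Let $n(j_1,\dots,j_b)$ be the number of these edges.

Any two of them meet only in $j_1$, so the summands are independent, centred and bounded by $1$. By Hoeffding's inequality,
$$\|\partial_{j_1}\cdots\partial_{j_b}g\|_{2s}^2\le Cs\,n(j_1,\dots,j_b)/|\mathcal E|.$$
The numbers $n(j_1,\dots,j_b)$ sum to $k^b|\mathcal E|$. Let $|\nabla^bg|$ be the Euclidean norm of the tensor of all derivatives of order $b$. Minkowski's inequality in $L_s$ gives $\||\nabla^bg|\|_{2s}^2\le Cs\,k^b$.

For $1\le t\le s$, Faà di Bruno's formula gives
$$|\nabla^t\sin g|\le\sum_\pi\prod_{I\in\pi}|\nabla^{|I|}g|,$$
where $\pi$ ranges over the partitions of $[t]$. By Hölder's inequality, the right side has $L_2$ norm $O_s(k^{t/2})$. Summing over $t$ proves the claim. $\square$

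*Proof of (a).* Take the predictor behind the uniform bound of Theorem 1, and clip its output to $[0,1]$. This does not increase the error. For large $d$ the predictor uses only phase uploads.

Let $V(x)$ be its circuit. Let $\tilde Y$ be a unitary on one additional qubit whose top-left block is $\hat Y$, and put $U=V^\dagger\tilde YV$. Then $\langle0|U(x)|0\rangle=\mathbb E[Y\mid x]\ge0$, so (1) holds with $a=1$ by Jensen's inequality. The number of uploads doubles. For large $d$, decreasing $c_s$ absorbs the prefactor.

*Proof of (b).* Put $b_k=1/(2A_sk^{s/2})$ and $f=1/2+b_k\sin g$. By Lemma 12, $f\in\mathcal F$ and $\mathbb E[fg]\ge b_k/2$. Choose the largest odd $k$ with $b_k\ge8\epsilon$. For small $\epsilon$ we have $k\ge5$ and $k=\Theta_s(\epsilon^{-2/s})$.

Suppose that (1) holds. Amplitude estimation (Brassard et al., 2002), followed by a median, estimates $|\langle0|U|0\rangle|$ to within $\zeta$ with failure probability at most $\epsilon^2$. It uses $O(\zeta^{-1}\log(1/\epsilon))$ calls to $U$ and $U^\dagger$.

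Take $\zeta=\epsilon/\max(a,1)$, multiply the estimate by $a$, and clip it to $[0,1]$. The resulting predictor has error at most $3\epsilon$ and makes $O_\epsilon(\max(a,1)T)$ uploads. It satisfies $\mathbb E[Yg]\ge\epsilon$ and $\|Y\|_2\le1$. By Theorem 2(b),
$$\max(a,1)\,T\ge d^{1-2/(k+3)-o(1)},$$
which proves the claim.

*Proof of (c).* Use the same $f$ with $k=1$. By the conditional variance calculation in Appendix D, the conditional mean of $g$ after $T$ reads has $L_2$ norm at most $\sqrt{T/d}$. Hence
$$b_1/2-\epsilon\le\mathbb E[Yg]\le\|Y\|_2\sqrt{T/d}\le2\sqrt{T/d}.$$
For $\epsilon\le b_1/4$ this gives $T\ge b_1^2d/64$. $\square$

## F Proof of Corollary 4

Call a polynomial $\tau$-regular if no variable carries more than a $\tau$ fraction of its total influence. We use two published facts.

- Every degree-$k$ threshold function has a decision tree of depth $O_{k,\tau}(1)$ with the following property. With probability at least $1-\tau$, the restriction at a random leaf agrees with the sign of a $\tau$-regular degree-$k$ polynomial on all but a $\tau$ fraction of inputs (Diakonikolas et al., 2014).
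- For nonzero $\tau$-regular $p$ of degree at most $k$, the probability $\Pr[|p|\le t\|p\|_2]$ tends to $0$ as $t,\tau\to0$, uniformly in $p$ and $d$. This is the invariance principle (Mossel et al., 2010) combined with the inequality of Carbery and Wright (2001).

For the upper bound, follow the tree by classical queries. At a good leaf, apply Theorem 2(a) to its regular polynomial $p$ and output the sign of $Y$. By Markov's inequality, the error probability is at most
$$2\tau+\sup_p\Pr\bigl[|p|\le t\|p\|_2\bigr]+\delta^2/t^2.$$
This is below $\eta$ for suitable constants $\tau,t,\delta$.

For the lower bound, take $\operatorname{sign}(g)$ with $g$ the Boolean polynomial (2), whose degree is $2r-1\le k$. Hölder's inequality and Lemma 5 give $\mathbb E|g|\ge\|g\|_4^{-2}\ge3^{-k}$. If $Y\in\{\pm1\}$ errs with probability at most $\eta$, then
$$\mathbb E[Yg]\ge3^{-k}-2\sqrt\eta\ge3^{-k}/2.$$
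Theorem 2(b) completes the proof. $\square$
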